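\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\err}{\textnormal{err}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{MultiTDA: Differentially Private Hierarchical Queries\\ in Many Orders for the Price of One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{InfTDA} (Boninsegna, 2025) releases the hierarchical queries of a dataset with $d$ categorical features, for one order of the features. This paper asks what it costs to serve $m$ orders. For $n$ records with binary features, the optimal maximum error is
\[
\tilde\Theta\Big(\alpha_1\sqrt{1+m\min\{d,\log n\}/d}\Big),
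\]
where $\alpha_1$ is the error of a single contingency table: $\sqrt{d/\rho}$ under $\rho$-zCDP and $d/\varepsilon$ under pure $\varepsilon$-differential privacy. Only powers of $\log d$ are hidden. Thus any $d/\log n$ orders cost about as much as one. The mechanism runs in expected polynomial time, accepts adaptively chosen orders, and returns a synthetic dataset for each. The lower bound holds when $m\le 2^{cd}$ for a constant $c>0$ and $n$ exceeds a fixed polynomial in $m$, $d$ and the inverse privacy parameter.
\end{abstract}

\section{Introduction}
Let $D\in\X^n$ be a dataset over a product $\X=\X_1\times\dots\times\X_d$ of categorical features. A $k$-hierarchical query counts the records with given values of the first $k$ features. \texttt{InfTDA} \cite{inftda,od} produces a private synthetic dataset with error $\tilde O(\sqrt{k^3d})$ on these queries. Unlike the levels of a geography, however, categorical features have no intrinsic order. One analyst splits patients by diagnosis and then by age, while another starts from occupation. Each order defines its own tree, and accuracy on one tree does not imply accuracy on another.

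How does the error grow with the number $m$ of orders? For binary features, the last level of one tree already forces error $\Omega(\sqrt{d/\rho})$ under $\rho$-zero-concentrated differential privacy (zCDP). Dividing the budget equally therefore costs $\Omega(\sqrt{md/\rho})$, whichever mechanism is run on each tree. This paper shows that the term $d$ needs to be paid only once. Each further order adds about $\min\{d,\log n\}$ under the square root, and this is optimal.

\paragraph{Related Work}
Consistent release of one hierarchy goes back to Hay et al.\ \cite{hay} and is the basis of the Census TopDown algorithm \cite{census}. For one tree, Ghazi et al.\ \cite{trees} determined the optimal root mean squared error at a node, and Lebeda, Pagh and Sejer \cite{lps} found the optimal Gaussian factorization for complete trees. Heavy nodes can be classified with optimal error under pure privacy \cite{free}. Applied to $m$ trees by composition, all of these pay the cost described above.

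A union of hierarchies can also be treated as one workload of marginals. Optimal Gaussian factorizations are known for such workloads \cite{rp,wff}, and the $K$-norm mechanism \cite{ht} applies under pure privacy. These mechanisms add noise that does not depend on the data. Theorem~\ref{thm:lower}, with $n$ large, shows that such noise must have size $\Omega(\sqrt{md/\rho})$ or $\Omega(d\sqrt m/\varepsilon)$ for some $m$ orders. Multiplicative weights \cite{pmw} adapts to the data, but its error bound grows as $\sqrt n$ and its running time as $|\X|$. Under $(\varepsilon,\delta)$-privacy, empty cells can be suppressed \cite{korolova}, and the cost $\log|\X|$ does not arise. This option is unavailable under pure privacy and under zCDP, the notion used in \cite{inftda}.

Two components of the algorithm are borrowed. Binary search over levels is the method of Lumberjack \cite{lumberjack}. Counting along heavy paths with the binary tree mechanism \cite{dnpr,css} is due to Bernardini et al.\ \cite{bbgs}. The noise also has precedents. Doubly exponential tails appear in the sinh-normal mechanism for truncated CDP \cite{tcdp}, and the Gaussian union bound is reduced or avoided under approximate privacy in \cite{su,dk}. Mixing in a rare fallback distribution is a known route to pure privacy \cite{bv}. Here there is an independent fallback for every point of the universe.

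\paragraph{Contributions}
The main result is \texttt{MultiTDA} (Theorem~\ref{thm:main}). For binary features and $m\le 2^d$ orders, its error over all nodes of all trees is
\[
\tilde O\Big(\sqrt{(d+mh)/\rho}\Big)\quad\text{or}\quad
\tilde O\Big(\sqrt{d(d+mh)}/\varepsilon\Big),
\qquad h=\min\{d,\lceil\log_2 n\rceil\}.
\]
For example, let $m=d$ and let $n$ be a large polynomial in $d$. The error falls from $\Omega(d/\sqrt\rho)$ for the approaches above to $\tilde O(\sqrt{d/\rho})$, and from $\Omega(d^{3/2}/\varepsilon)$ to $\tilde O(d/\varepsilon)$. The case $m=1$ also meets the target $\tilde O(\sqrt{kd})$, with non-negative integer counts, posed in \cite{inftda}. Theorem~\ref{thm:lower} shows that both bounds are optimal within a factor $O(\log^{5/2}d)$.

The main tool is a noise mechanism, \texttt{Decoy} (Theorem~\ref{thm:decoy}). Suppose that $N$ adaptive counting queries are asked and that each point satisfies at most $s$ of them. The Gaussian mechanism has maximum error of order $\sqrt{s\log N/\rho}$. \texttt{Decoy} has error of order $\sqrt{(s+\log|\X|)/\rho}\,\log\log N$ under the same privacy guarantee.

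\section{Preliminaries}
Throughout, $d,n\ge2$ and $|\X_i|\ge2$. Logarithms are natural unless a base is shown, $h$ is as above, and $r=\lceil\log_2(d+1)\rceil\ge2$.

\paragraph{Orders and Hierarchical Queries}
A counting query is a function $q:\X\to\{0,1\}$, extended to datasets by $q(D)=\sum_{x\in D}q(x)$.

\begin{definition}[Tree of an Order]
An order is a permutation $\pi$ of $[d]$. Level $k\in\{0,\dots,d\}$ of the tree $\mathcal T_\pi$ has one node for each assignment of values to the features $\pi(1),\dots,\pi(k)$. The children of a node are its extensions. A node $u$ is identified with the set of points that agree with it, and $q_u$ is the indicator of this set. The error of a dataset $\tilde D$ is
\[
\err_\pi(\tilde D)=\max_{u\in\mathcal T_\pi}|q_u(D)-q_u(\tilde D)|.
\]
\end{definition}

\begin{definition}[Load]
An analyst that asks counting queries adaptively has load $s$ if, for every sequence of answers and every $x\in\X$, at most $s$ of its queries have $q(x)=1$.
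\end{definition}

\paragraph{Heavy Paths}
In a rooted tree, join each internal node to one child with the largest number of leaves below it. This partitions the nodes into \emph{heavy paths}, one per leaf. Descending along any other edge at least halves the number of leaves. Hence, if the tree has depth at most $d$ and at most $n$ leaves, a path from the root meets at most $h+1$ heavy paths.

\paragraph{Differential Privacy}
As in \cite{inftda}, neighbouring datasets differ by substituting one record, and $n$ is public. Write $D_\lambda$ for the R\'enyi divergence of order $\lambda$. A mechanism $M$ is $\rho$-zCDP if $D_\lambda(M(D)\|M(D'))\le\rho\lambda$ for all neighbours and all $\lambda>1$. It is $\varepsilon$-DP if $D_\infty(M(D)\|M(D'))\le\varepsilon$. For an interactive mechanism, these conditions apply to the transcript with any fixed analyst.

R\'enyi divergence is non-decreasing in $\lambda$, adds over independent coordinates, and does not increase under post-processing. By \emph{group privacy}, a chain of $w$ steps, each satisfying one of the guarantees in both directions, satisfies it with parameter $w^2\rho$ or $w\varepsilon$ \cite{bs}. These parameters also bound the Kullback--Leibler divergence.

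\section{TopDown Mechanism for Many Orders}
\texttt{MultiTDA} accesses the data through one instance of \texttt{Decoy}, shared by all orders. For each order it finds the nodes with large counts, estimates those counts, and fits a dataset to the estimates. This adds only $O(h\log d)$ to the load.

\paragraph{MultiTDA}
\begin{algorithm}[t]
\caption{\texttt{MultiTDA}}\label{alg}
\begin{algorithmic}[1]
\Require Dataset $D$, number of orders $m$, noise scale $R>0$, failure probability $\beta\in(0,1)$.
\State $s\gets m(h+2)(r+1)$,\quad $N\gets5md|\X|$,\quad $\tau\gets R\log(4\log(8N/\beta))$
\State start \texttt{Decoy} on $D$ with parameters $s,R,\beta$
\For{each of the $m$ orders $\pi$, as it arrives}
  \State $a(x)\gets0$ for all $x\in\X$
  \For{$i=r-1,\dots,0$}
    \For{each $u\in\mathcal T_\pi$ whose level $k$ is an odd multiple of $2^i$}
      \State ask the query ``$x\in u$ and $a(x)+2^i=k$'', and mark $u$ if the answer exceeds $\tau$
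    \EndFor
    \State add $2^i$ to $a(x)$ for each $x\in\X$ that satisfies the query of a newly marked node
  \EndFor
  \State $\mathcal S\gets$ the root, the marked nodes and their ancestors
  \If{$\mathcal S$ has more than $n$ leaves} release a fixed dataset and go to the next order
  \EndIf
  \State ask ``$e_P(x)\in I$'' for each heavy path $P$ of $\mathcal S$ and each dyadic interval $I\subseteq[2^r]$
  \State compute the estimates $\hat q$ on $\mathcal S$, and set $\hat q=0$ outside $\mathcal S$
  \State release $\tilde D\in\X^n$ with $\max_u|q_u(\tilde D)-\hat q(u)|\le r\tau$, or a fixed dataset if there is none
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} gives the pseudocode. In lines 4--8, every point performs a binary search along its own branch. It \emph{probes} the node $2^i$ levels below its current depth $a(x)$, and moves there if that node is marked. The function $a$ is determined by the marks and is never stored. Line 9 forms the \emph{skeleton} $\mathcal S$.

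Lines 11--12 estimate the counts on the skeleton. For a heavy path $P=(u_1,u_2,\dots)$, listed from the top, let $e_P(x)$ be the largest $i$ with $x\in u_i$, or $0$ if there is none. Then $x\in u_i$ exactly when $e_P(x)\in[i,2^r]$. This interval is a disjoint union of at most $r$ dyadic intervals, and $\hat q(u_i)$ is the sum of their answers. Line 13 imposes a Chebyshev constraint as in \texttt{InfTDA}, but on the whole tree at once. It is solved by one bottom-up and one top-down pass.

\begin{theorem}[Utility and Privacy of \texttt{MultiTDA}]\label{thm:main}
Let $L=\log(m|\X|/\beta)$. Let $\tilde D_1,\dots,\tilde D_m$ be the datasets released for adaptively chosen orders $\pi_1,\dots,\pi_m$. For any $\rho>0$, the scale $R$ can be set so that \texttt{MultiTDA} is $\rho$-zCDP and, with probability at least $1-\beta$,
\begin{equation}\label{eq:zcdp}
\max_j\err_{\pi_j}(\tilde D_j)=O\bigg(\log d\,\log(2L)\sqrt{\frac{L+mh\log d}{\rho}}\bigg).
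\end{equation}
For any $\varepsilon>0$, it can instead be set so that \texttt{MultiTDA} is $\varepsilon$-DP and, with the same probability,
\begin{equation}\label{eq:pure}
\max_j\err_{\pi_j}(\tilde D_j)=O\bigg(\log d\,\log(2L)\,\frac{\sqrt{L(L+mh\log d)}}{\varepsilon}\bigg).
\end{equation}
With real arithmetic and exact sampling from one-dimensional distributions, the expected running time is polynomial in $n$, $m$, $d$ and $\max_i|\X_i|$.
\end{theorem}

\begin{proof}
Fix an order and any sequence of answers. A point satisfies at most one query in each of the $r$ search rounds. Because of line 10, it has $e_P(x)>0$ for at most $h+1$ paths in line 11, and each position lies in $r+1$ dyadic intervals. The total load is therefore at most $s$. Each order uses at most $d|\X|$ queries in line 7 and $2^{r+1}|\X|\le4d|\X|$ in line 11, so there are at most $N$ queries.

The releases are a post-processing of the answers. By Theorem~\ref{thm:decoy} below, the privacy claims hold with $R=\sqrt{104(\Lambda+s)/\rho}$ and $R=26\sqrt{\Lambda(\Lambda+s)}/\varepsilon$ respectively, where $\Lambda=\log(4s|\X|/\beta)$. Appendix~\ref{app:utility} bounds the running time and shows that the error is at most $2r\tau$ with probability $1-\beta$. It remains to substitute $\Lambda=O(L)$, $s=O(mh\log d)$ and $\tau=O(R\log 2L)$.
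\end{proof}

One dataset can serve all $m$ orders with the same error. It suffices to search for a dataset that meets all $m$ constraints of line 13, since $D$ meets them on the event used in the proof. In general no efficient mechanism can do this. Indeed, $\binom d2$ orders contain all two-way marginals, and if one-way functions exist, no polynomial-time private mechanism outputs synthetic data that preserves these marginals within $o(n)$ for $n=\mathrm{poly}(d)$ \cite{uv}.

\paragraph{Decoy}
With independent, identically distributed noise, each of the $s$ answers that involve a record must be $(\rho/s)$-zCDP. This forces Gaussian or heavier tails at scale $\sqrt{s/\rho}$. \texttt{Decoy} uses much lighter tails. The outputs on which they would violate privacy are very unlikely, and a rare \emph{decoy} at the same point supplies another explanation for all $s$ answers together.

Put $\eta=\beta/(4s|\X|)$, so that $\Lambda=\log(1/\eta)$. At the start, each $x\in\X$ independently becomes a \emph{steady} decoy with probability $\eta$, a \emph{noisy} decoy with probability $\eta$, and otherwise no decoy. Each decoy draws a weight $W_x$ from the standard Laplace density $e^{-|w|}/2$. These choices are secret. A query $q$ receives the answer
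\[
q(D)+R\Big(Z+\sum_{x\text{ steady}}q(x)W_x+\sum_{x\text{ noisy}}q(x)(W_x+V_x)\Big).
\]
Here $Z$ has density proportional to $e^{-\cosh z}$ and the $V_x$ are standard Laplace. They are drawn independently for every query.

\begin{theorem}[Utility and Privacy of \texttt{Decoy}]\label{thm:decoy}
Against any analyst with load $s$ that asks at most $N$ queries, \texttt{Decoy} is both $\rho$-zCDP and $\varepsilon$-DP for
\[
\rho=\frac{104(\Lambda+s)}{R^2},\qquad
\varepsilon=\frac{26\sqrt{\Lambda(\Lambda+s)}}{R}.
\]
With probability at least $1-\beta$, every answer has error at most $R\log(4\log(8N/\beta))$.
\end{theorem}

The proof is in Appendix~\ref{app:decoy}.

\paragraph{Optimality}
The next theorem applies to all mechanisms, including those that know the orders in advance, run in unbounded time, and return arbitrary real estimates.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $C,c>0$ with the following property. Let $\X=\{0,1\}^d$, $d\ge C\log(2m)$ and $\rho,\varepsilon\in(0,1]$. For each $n$ there are $m$ orders such that any mechanism that, on every $D\in\X^n$, estimates all their hierarchical queries within $\alpha$ with probability at least $9/10$ satisfies
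\begin{align*}
\alpha&\ge c\sqrt{(d+mh)/\rho}&&\text{if it is $\rho$-zCDP and }n\ge(md/\rho)^C,\\
\alpha&\ge c\sqrt{d(d+mh)}/\varepsilon&&\text{if it is $\varepsilon$-DP and }n\ge(md/\varepsilon)^C.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It arranges about $mh/d$ orders to measure each of $\Omega(d)$ features with orthogonal errors. This amplification is in the spirit of the composition argument of Bun, Ullman and Vadhan \cite{buv}. An entropy bound then makes the errors nearly independent of one record. It plays the role of the reduction to data-independent noise in \cite{bdkt}, and needs only polynomial $n$.

\section{Conclusions and Open Questions}
In the range of Theorem~\ref{thm:lower}, serving $m$ orders multiplies the error of one contingency table by $\tilde\Theta(\sqrt{1+mh/d})$, under both zCDP and pure privacy. The privacy and utility proofs use only that each hierarchy is a sequence of $d$ nested partitions of $\X$. They therefore cover any $m$ decision trees of depth $d$.

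The gap of $O(\log^{5/2}d)$ remains open, as does the optimal error when $n$ is small relative to $m$. The lower bound concerns the worst list of orders, and it would be useful to characterise the error of each given list. Finally, the constants have not been optimised, and no practical advantage over \texttt{InfTDA} is claimed for small $d$.

\appendix
\section{Utility and Privacy of \texttt{Decoy}}\label{app:decoy}
Let $g_0(z)=c_0e^{-\cosh z}$ be the density of $Z$. Three elementary facts are needed. First, $c_0\le e$, because $\int e^{-\cosh z}dz\ge2e^{-\cosh1}>1/e$. Second, integration by parts gives $\E Z^2\le\E[Z\sinh Z]=1$, so $\E|Z|\le1$. Third, for $0<k\le1$, convexity gives $\cosh(kz)\le k\cosh z+1-k$, and hence
\begin{equation}\label{eq:scale}
c_0\int e^{-k\cosh z}\,dz\le\frac{e^{1-k}}{k}\le\frac1{k^2}.
\end{equation}

Let ${\bf Z}\in\mathbb R^s$ have independent coordinates with density $g_0$. Let $W$ and the coordinates of ${\bf V}\in\mathbb R^s$ be independent standard Laplace variables, and let $\one$ be the all-ones vector. Denote the densities of ${\bf Z}$, ${\bf Z}+W\one$ and ${\bf Z}+W\one+{\bf V}$ by $g$, $b_1$ and $b_2$. All three are positive and smooth. Put
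\[
p=(1-2\eta)g+\eta b_1+\eta b_2,
\]
and let $P_t$ be the distribution with density $p(\,\cdot-t\one)$. Note that $e^\Lambda\ge8s$, and in particular $\Lambda\ge2$.

\begin{lemma}\label{lem:pure}
For all real $t$, $D_\infty(P_0\|P_t)\le13\sqrt{\Lambda(\Lambda+s)}\,|t|$.
\end{lemma}

\begin{proof}
Write $\partial$ for the derivative along $\one$. It suffices to bound $|\partial\log p(y)|$ at every $y\in\mathbb R^s$. Fix $y$ and define
\[
F=\sum_i\cosh y_i,\qquad S=\sum_i\sinh y_i,\qquad
e^{-\theta}=\frac{(1-2\eta)g(y)}{p(y)},
\]
so that $\theta\ge0$. Shifting $W$ by $t$ changes its density by a factor of at most $e^{|t|}$. Thus $|\partial b_j|\le b_j$ for $j=1,2$. Since $\partial g(y)=-Sg(y)$,
\begin{equation}\label{eq:score}
|\partial\log p(y)|\le1+e^{-\theta}|S|.
\end{equation}
Also $p\ge\eta b_j$, which gives
\begin{equation}\label{eq:post}
\log\frac{b_j(y)}{g(y)}\le\Lambda+\theta\qquad(j=1,2).
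\end{equation}

\emph{The noisy decoy bounds $F$.} By Jensen's inequality,
\[
b_2(y)=\E\prod_i\tfrac12e^{-|y_i-Z_i-W|}\ge\exp\Big(-\sum_i|y_i|-3s\Big).
\]
Now $|z|\le1+z^2/4\le(1+\cosh z)/2$ and $g(y)\le e^{s-F}$. Hence $\log(b_2(y)/g(y))\ge F/2-5s$. Equation~\eqref{eq:post} gives $F\le2(\Lambda+5s)(1+\theta)$. As $\Lambda+5s\le2e^\Lambda$, it follows that
\begin{equation}\label{eq:F}
F\le10(\Lambda+s)(1+\theta),\qquad \log F\le2\Lambda+\theta.
\end{equation}

\emph{The steady decoy bounds the excess of $F$ over its minimum along $\one$.} The function $v\mapsto\sum_i\cosh(y_i+v)$ is a positive combination of $e^v$ and $e^{-v}$. It therefore equals $K\cosh(u+v)$ for some $u\in\mathbb R$ and $K\ge s$. In particular $F=K\cosh u$ and $S=K\sinh u$. With $\Delta=F-K$, this gives
\[
S^2=F^2-K^2\le2F\Delta,\qquad |u|\le1+u^2/4\le1+\Delta/2.
\]
Consider
\[
\frac{b_1(y)}{g(y)}=e^F\int\tfrac12e^{-|w|}e^{-K\cosh(u-w)}\,dw.
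\]
On the interval $|u-w|\le K^{-1/2}$ we have $|w|\le|u|+1$ and $K\cosh(u-w)\le K+1$, because $\cosh v\le1+v^2$ for $|v|\le1$. Restricting the integral to this interval,
\[
\frac{b_1(y)}{g(y)}\ge K^{-1/2}e^{\Delta-|u|-2}\ge F^{-1/2}e^{\Delta/2-3}.
\]
By \eqref{eq:post} and \eqref{eq:F},
\[
\Delta\le2\Lambda+2\theta+6+\log F\le7\Lambda(1+\theta).
\]

Combining the two bounds gives $S^2\le140\Lambda(\Lambda+s)(1+\theta)^2$. Since $(1+\theta)e^{-\theta}\le1$, the right-hand side of \eqref{eq:score} is at most $1+12\sqrt{\Lambda(\Lambda+s)}$. This proves the lemma.
\end{proof}

\begin{lemma}\label{lem:renyi}
For all real $t$ and all $\lambda>1$, $D_\lambda(P_0\|P_t)\le26(\Lambda+s)\lambda t^2$.
\end{lemma}

\begin{proof}
If $\lambda|t|>1/2$, Lemma~\ref{lem:pure} gives $D_\lambda\le13(\Lambda+s)|t|\le26(\Lambda+s)\lambda t^2$.

Suppose that $\lambda|t|\le1/2$. The function $\lambda\cosh z-(\lambda-1)\cosh(z-t)$ is a combination of $e^z/2$ and $e^{-z}/2$ with coefficients $\lambda-(\lambda-1)e^{\mp t}$. One coefficient is at least $1$, and their product is
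\[
k^2:=1-2\lambda(\lambda-1)(\cosh t-1)\ge1-2\lambda(\lambda-1)t^2\ge\tfrac12.
\]
So both are positive, and the function is a translate of $k\cosh z$ with $0<k\le1$. By \eqref{eq:scale},
\[
\int g_0(z)^\lambda g_0(z-t)^{1-\lambda}\,dz\le k^{-2}\le e^{4\lambda(\lambda-1)t^2}.
\]
Summing over coordinates gives $D_\lambda({\bf Z}\,\|\,{\bf Z}+t\one)\le4s\lambda t^2$. The distributions $P_0$ and $P_t$ arise from these two by adding the same independent noise, which cannot increase the divergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decoy}]
\texttt{Decoy} is defined on datasets of every size. Fix an analyst, a dataset $D_0$ and a point $x$. Given $Y\in\mathbb R^s$, simulate the interaction as follows. Draw the decoys at all points other than $x$. Answer queries with $q(x)=0$ as \texttt{Decoy} would on $D_0$. Answer the $i$-th query that has $q(x)=1$ by $q(D_0)+RY_i$ plus the contribution of the other decoys. The load bound ensures that $i\le s$.

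If $Y\sim P_0$, this is exactly the interaction on $D_0$. If $Y\sim P_{1/R}$, it is the interaction on $D_0$ with $x$ added. Lemmas~\ref{lem:pure} and \ref{lem:renyi} with $t=\pm1/R$ therefore bound the divergences in both directions. A substitution is a removal followed by an addition, so group privacy with two steps gives the stated $\rho$ and $\varepsilon$.

For utility, a decoy exists with probability at most $2\eta|\X|\le\beta/2$. Equation~\eqref{eq:scale} with $k=1/2$ gives $\E e^{(\cosh Z)/2}\le4$. For $T=\log(4\log(8N/\beta))$, Markov's inequality yields
\begin{equation}\label{eq:tail}
\Pr[|Z|>T]\le4\exp(-e^T/4)=\frac{\beta}{2N}.
\end{equation}
A union bound over the $N$ draws completes the proof.
\end{proof}

\section{Utility of \texttt{MultiTDA}}\label{app:utility}
\begin{proof}[Proof of utility in Theorem~\ref{thm:main}]
By Theorem~\ref{thm:decoy}, with probability at least $1-\beta$ every answer has error at most $\tau$. Assume this event and fix one order.

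The query of a marked node has positive true value, so every node of $\mathcal S$ contains a record. The leaves of $\mathcal S$ are disjoint sets. There are thus at most $n$ of them, and the test in line 10 does not stop the release.

Next, every node $u$ with $q_u(D)>2\tau$ belongs to $\mathcal S$. Suppose otherwise, and let $k\ge1$ be the level of $u$. Then neither $u$ nor any descendant of $u$ is marked. We claim that after round $i$, every $x\in u$ has $a(x)=2^i\lfloor k/2^i\rfloor$. This holds initially with $i=r$, because $k<2^r$. By induction, in round $i$ all points of $u$ aim at the same level $k'=2^{i+1}\lfloor k/2^{i+1}\rfloor+2^i$.
\begin{itemize}
\item If $k'\le k$, they all probe the same node. Its query has true value greater than $2\tau$, so it is marked and they all move.
\item If $k'>k$, each probes a descendant of $u$, or nothing when $k'>d$. None of them moves.
\end{itemize}
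This proves the claim. After the last round $a(x)=k$ for all $x\in u$. Points move only to marked nodes, so $u$ is marked, a contradiction.

Hence $|\hat q(u)-q_u(D)|\le2\tau\le r\tau$ outside $\mathcal S$. On $\mathcal S$, each estimate is a sum of at most $r$ answers, so its error is also at most $r\tau$. Thus $D$ satisfies the constraint of line 13. By the triangle inequality, every dataset satisfying it has error at most $2r\tau$.
\end{proof}

\begin{proof}[Proof of the running time]
The decoys are sampled by drawing their binomial number and then uniform distinct positions. In a search round, the nodes probed by a record or a decoy are handled explicitly. Every other queried node has answer $RZ$ and is marked independently, with probability at most $\beta/(2N)$ by \eqref{eq:tail}. Only these marks are used. As in \cite{cpst}, they can be sampled by drawing a binomial number of uniform distinct nodes at each level and discarding those handled explicitly. The total number of decoys and of nodes sampled in this way is dominated by a sum of independent Bernoulli variables with mean at most $1$. Each of its moments is therefore bounded by a constant.

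For line 13, let $J_u$ be the set of totals that the subtree of $u$ can take under the constraints. It is an interval of integers, possibly empty, and
\[
J_u=\mathbb N_0\cap[\hat q(u)-r\tau,\hat q(u)+r\tau]\cap\sum_{v\text{ child of }u}J_v,
\]
with the last term omitted at level $d$. Outside $\mathcal S$ we have $J_u=\{0,\dots,\lfloor r\tau\rfloor\}$, since any such total can be placed on one leaf below $u$. A bottom-up pass over $\mathcal S$ computes the other intervals. If the interval of the root contains $n$, a top-down pass splits each total among the children within their intervals. Both passes take time polynomial in $|\mathcal S|$, $n$, $d$ and $\max_i|\X_i|$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C$ sufficiently large. Put $w=\lfloor\sqrt{d/(25\rho)}\rfloor$ under zCDP and $w=\lfloor d/(25\varepsilon)\rfloor$ under pure privacy. Then $1\le w\le n$, and it suffices to show that $\alpha=\Omega(w\sqrt{1+mh/d})$. If $w$ records equal a random point $X$ and the others are fixed, group privacy and convexity of the Kullback--Leibler divergence give
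\begin{equation}\label{eq:info}
I(X;\text{output})\le d/25.
\end{equation}

\emph{One order.} This is the usual packing bound \cite{ht,bs}. Let $X$ be a uniform non-zero point and let the other records be zero. If $\alpha<w/2$, the last level of any tree identifies $X$ with probability at least $9/10$. Fano's inequality gives mutual information at least $0.9\log(2^d-1)-\log2$, contradicting \eqref{eq:info}. Hence $\alpha\ge w/2$.

Set $k=\lfloor h/4\rfloor\ge h/8$ and $B=\lfloor d/(2k)\rfloor$, so that $d/4\le Bk\le d/2$. If $m<B$, then $mh\le4d$ and the proof is complete. Otherwise put $t=\lfloor m/B\rfloor\ge mh/(8d)$. Assume for a contradiction that $\alpha\le w\sqrt t/36$ for the orders constructed next.

\emph{The orders.} Let $\ell=\lceil\log_2(2m)\rceil$. A Hamming ball of radius $\ell$ in $\{0,1\}^{5\ell}$ has at most $2^{4\ell}$ points. A greedy choice therefore gives words $c_1,\dots,c_t$ at pairwise distance at least $\ell$. Reserve $10\ell\le d/2$ features, indexed by $A=[5\ell]\times\{0,1\}$, and let $A_j=\{(i,c_j(i)):i\in[5\ell]\}$. Then $|A_j\setminus A_{j'}|\ge\ell$ for $j\ne j'$.

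From the other features form $B$ disjoint ordered blocks of length $k$. For each $j\in[t]$ and each block, take an order that lists $A_j$ first and that block next. This gives $tB\le m$ orders, and the remaining ones are arbitrary. Keep only the queries whose last feature lies in the block of their order. Their number is $N'\le m2^{5\ell+k+1}$. Write $v(x)\in\{0,1\}^{N'}$ for their values at $x$.

Let $\mathcal F_j$ be the family of subsets of $A_j$ that lie in no other $A_{j'}$. These families are disjoint, and
\[
|\mathcal F_j|\ge(1-t2^{-\ell})2^{|A_j|}\ge2^{|A_j|}/2.
\]
In $L^2(\{0,1\}^A)$ with the uniform measure, let $\Pi_j$ be the orthogonal projection onto the span of the parities $\chi_S$ with $S\in\mathcal F_j$. The ranges of these projections are mutually orthogonal. Let $\delta_{j,u}$ be the indicator of agreeing with $u\in\{0,1\}^A$ on $A_j$. Since $\delta_{j,u}=2^{-|A_j|}\sum_{S\subseteq A_j}\chi_S(u)\chi_S$,
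\begin{equation}\label{eq:signal}
(\Pi_j\delta_{j,u})(u)=2^{-|A_j|}|\mathcal F_j|\ge1/2.
\end{equation}

\emph{The errors are nearly independent of one point.} Draw $M=\lfloor n/w\rfloor$ independent uniform points $X_1,\dots,X_M$. Let $D$ contain $w$ copies of each, padded with fixed records. Round every estimate to the nearest integer in $[0,n]$, which at most doubles its error. Let $Y$ be the vector of rounded estimates and put $E=Y-v(D)$. Then $\Pr[\|E\|_\infty\le2\alpha]\ge9/10$. Independence of the $X_i$ gives
\[
\sum_{i=1}^M I(X_i;E)\le H(E)\le N'\log(2n+1).
\]
We have $N'\le2m(4m)^5(2n)^{1/4}$ and $M\ge n/(2w)$. By the assumption on $n$, some index $i$ therefore has $I(X_i;E)\le1/200$. Write $X=X_i$. By Pinsker's inequality, the law of $(X,E)$ is within total variation distance $1/20$ of the product of its marginals.

Put $U=E+w\,v(X)$. This vector is obtained from $Y$ by subtracting the counts of all records outside the $i$-th group. It is thus a function of $Y$ and $X_{-i}=(X_{i'})_{i'\ne i}$. By \eqref{eq:info},
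\begin{equation}\label{eq:upper}
I(X;U)\le I(X;Y\mid X_{-i})\le d/25.
\end{equation}

\emph{Predicting the bits of $X$.} Fix a position in a block. Let $\xi$ be the bit of $X$ at that position, $y$ its earlier bits in the block, and $u$ its restriction to $A$. For $j\in[t]$ and $u'\in\{0,1\}^A$, consider the node $(u'|_{A_j},y,1)$ in the order given by $j$ and this block. Denote the coordinates of $U$ and $E$ at that node by $U_j(u')$ and $E_j(u')$. Then $U_j=E_j+w\xi\delta_{j,u}$. The statistic
\[
G=\sum_{j=1}^t(\Pi_jU_j)(u)
=\sum_{j=1}^t(\Pi_jE_j)(u)+w\xi\sum_{j=1}^t(\Pi_j\delta_{j,u})(u)
\]
is a function of $(U,u,y)$. Predict $\xi=1$ exactly when $G>wt/4$. By \eqref{eq:signal}, a mistake requires $|\sum_j(\Pi_jE_j)(u)|\ge wt/4$.

Suppose first that $X$ and $E$ are independent. Condition on $y$ and on a value of $E$ with $\|E\|_\infty\le2\alpha$. The functions $E_j$ are now fixed and $u$ is uniform, so orthogonality gives
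\[
\E_u\Big(\sum_j(\Pi_jE_j)(u)\Big)^2=\sum_j\|\Pi_jE_j\|_2^2\le4t\alpha^2.
\]
By Markov's inequality, the conditional probability of a mistake is at most $64\alpha^2/(w^2t)\le1/20$. A mistake is an event determined by $(X,E)$. Under the true joint law, its probability is therefore at most $1/20+1/10+1/20=1/5$.

Fano's inequality now gives $H(\xi\mid U,u,y)\le H_b(1/5)\le\log2-1/6$, where $H_b$ is the binary entropy in nats. Apply the chain rule to $H(X\mid U)$, listing the features of $A$ first and then each block in its order. This yields
\[
I(X;U)\ge Bk/6\ge d/24,
\]
contradicting \eqref{eq:upper}. Hence $\alpha>w\sqrt t/36$. Together with $\alpha\ge w/2$ and $t\ge mh/(8d)$, this proves the theorem.
\end{proof}

\end{document}
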